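# Mixed-integer recourse models with flat densities: exact representation by one random cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage mixed-integer linear programs with rational second-stage data, complete recourse and a random right-hand side. For simple integer recourse it is known that suitable distributions make such a model equivalent to a continuous recourse model. We prove a result of this kind for every rational recourse matrix.

If the density of the right-hand side varies sufficiently slowly, then the model has exactly the same expected value function as its LP relaxation with one additional constraint per scenario. This constraint is a lower bound on the second-stage costs. It is drawn from a finite list, with probabilities that do not depend on the first-stage decision. Any distribution with finite mean meets the condition after addition of suitable independent noise. A corresponding identity holds for the probability of feasibility.

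For normal distributions with covariance matrix at least $\sigma^2I$, the same construction has a uniform error that is exponentially small in $\sigma^2$. Finally, we give a model with two constraints for which no deterministic linear program with a modified right-hand side is exact, for any distributions with finite means.

## 1 Introduction

We consider the mixed-integer recourse model

$$\inf\{cx+Q(Tx):x\in X\},\qquad Q(z):=\mathbb E\,[v(\xi-z)],\quad z\in\mathbb R^m, \tag{1}$$

with second-stage value function

$$v(s):=\inf\{qy: Wy=s,\ y\in Y\}.$$

The data $W$ and $q$ are rational, and $Y$ consists of those points of a rational polyhedron $\bar Y$ at which certain prescribed coordinates are integer. Thus slack variables, bounds and binary variables are allowed. The set $X$ is arbitrary. Replacing $Y$ by $\bar Y$ gives the value function $\bar v$ of the LP relaxation. Unless stated otherwise, $v$ is finite on $\mathbb R^m$ and $\xi$ has finite mean.

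In general $Q$ is non-convex, and each evaluation of its integrand is a mixed-integer program. For simple integer recourse, Klein Haneveld, Stougie and van der Vlerk [8] found that both difficulties can disappear. They determined the densities for which $Q$ is convex. For these densities they showed that $Q$ is, up to a constant, the expected value function of a continuous recourse problem with a modified right-hand side. Their argument rests on separability.

The idea of modifying the recourse data was carried over to larger classes in [16, 17, 18]. For general mixed-integer recourse, the results known to us are approximations. The shifted LP-relaxation of [15] and the generalized $\alpha$-approximations of [10] use one affine function for each dual feasible basis. Their error bounds are of first order in the total variation of the density; see also [1, 9], and [11] for higher-order bounds under simple recourse. Closest to our approach are the pseudo-valid cuts of Romeijnders and van der Laan [14]. These are affine in $x$, may remove integer solutions, and yield asymptotically accurate models. Exact descriptions of another type are given in [5, 12], where the right-hand side is confined to one residue class of a lattice.

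We show that an exact continuous recourse representation exists for all data $(W,q,Y)$ as above. There are affine functions $\ell_i(s)=\lambda_is+t_i$, $i=0,\dots,N$, such that for every sufficiently flat density of $\xi$ (Definition 2.1)

$$Q(z)=\mathbb E\,\big[\max\{\bar v(\xi-z),\ \ell_J(\xi-z)\}\big]\qquad\text{for all }z\in\mathbb R^m. \tag{2}$$

Here $J$ is a random index, and the joint distribution of $(\xi,J)$ does not depend on $z$. For $z=Tx$ the maximum in (2) equals

$$\min\{qy+y_0:\ Wy=\xi-Tx,\ \ qy+y_0\ge\lambda_J(\xi-Tx)+t_J,\ \ y\in\bar Y,\ y_0\ge0\}. \tag{3}$$

Hence (1) is equivalent to a stochastic program with *linear* recourse, with fixed recourse matrix and fixed costs. Its second stage has one more row and one more column than the LP relaxation. The distribution of $\xi$ is unchanged, and no additive constant is needed. The cuts need not be valid for the integer program, but their errors cancel in expectation, for all $x$ simultaneously.

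The proof describes the region between the graphs of $\bar v$ and $v$ one face at a time. Periodicity along faces goes back to the group relaxations of Gomory [6]; see [7] for lower-dimensional faces and [15] for recourse models. We remove periodic terms with a box spline [3], which takes over the role of the uniform distribution in [8]. Expansions over faces also occur in Euler–Maclaurin formulae such as [2]. The main new step is to match the contribution of each face exactly with a single cut of *positive* weight.

Section 2 contains preliminaries, and Section 3 the geometric result. In Section 4 we prove (2) and its counterpart for probabilities. Section 5 gives error bounds for other distributions. In Section 6 we show that the representation of [8] does not extend in its original form, so that the cut has to be random.

## 2 Preliminaries

We write $B_R$ for the closed Euclidean ball of radius $R$ about the origin, and $\delta_u$ for the unit mass at $u$. By $\mathcal M$ we denote the finite signed Borel measures on $\mathbb R^d$ with compact support, with total variation norm $\|\cdot\|$. Convolution is $(g*\mu)(z)=\int g(z-u)\,\mu(du)$.

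### 2.1 Review

Given $r_1,\dots,r_n\in\mathbb Z^d$, let $M$ and $C$ be the sets of their nonnegative integer and nonnegative real combinations, respectively. An *$M$-set* is a set $S_0+M$ with $S_0$ compact, possibly empty. Such a set is closed. Since $C=\sum_j[0,1]r_j+M$, every polyhedron with recession cone $C$ is an $M$-set. The following decomposition is due to Meyer [13].

**Lemma 2.1** *Let $Z$ be a rational polyhedron, and let $Z_I\neq\emptyset$ be the set of its points at which prescribed coordinates are integer. Let $P$ and $S$ be the images of $Z$ and $Z_I$ under a coordinate projection onto $\mathbb R^d$. Then, for suitable $r_1,\dots,r_n\in\mathbb Z^d$, $S$ is an $M$-set and $P$ has recession cone $C$.*

PROOF. Write $Z=Z_0+\operatorname{cone}\{u_1,\dots,u_n\}$ with a polytope $Z_0$ and integer vectors $u_j$. Split the coefficients of the $u_j$ into integer and fractional parts. This shows that $Z_I$ is the sum of the compact set $Z_I\cap(Z_0+\sum_j[0,1]u_j)$ and $\sum_j\mathbb Z_+u_j$. Now project. □

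We apply this to $Z=\{(s,\tau,y):Wy=s,\ qy\le\tau,\ y\in\bar Y\}$. Projecting onto $(s,\tau)$ and using closedness gives

$$S=\operatorname{epi}v,\qquad P=\operatorname{epi}\bar v,\qquad d=m+1. \tag{4}$$

Each rational vector in $C$ has a positive multiple in $M$. Since $v$ is finite, it follows that $(0,-1)\notin C$. So $\bar v$ is finite and polyhedral, hence Lipschitz continuous, and $(0,1)$ is an interior point of $C$.

We also use that $v-\bar v$ is bounded. Indeed, for a rational constraint matrix and fixed costs, the gap between a mixed-integer program and its LP relaxation is bounded uniformly over the right-hand sides for which both values are finite [4, Corollary 2 and Remark 1].

### 2.2 Flat densities

**Definition 2.1** A function $f$ is *$\varepsilon$-flat of order $K$* on an open set $E\subset\mathbb R^d$ if it is positive and $K$ times continuously differentiable on $E$, and

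$$|\partial_{h_1}\cdots\partial_{h_j}f(z)|\le\varepsilon^jf(z)$$

for all $z\in E$, $1\le j\le K$ and unit vectors $h_1,\dots,h_j$. Let $\mathcal F_\varepsilon$ be the class of probability densities that are $\varepsilon$-flat of every order on $\mathbb R^d$.

Like the class of densities studied in [8], $\mathcal F_\varepsilon$ can be reached from any distribution by adding independent noise. The next lemma is proved in Appendix A.1.

**Lemma 2.2** *(i) If $\zeta$ has a density in $\mathcal F_\varepsilon$ and $\eta$ is independent of $\zeta$, then $\eta+\zeta$ has a density in $\mathcal F_\varepsilon$.*

*(ii) Let $\zeta$ have a density proportional to $\prod_{i=1}^d(z_i-\sin z_i)^2/z_i^6$. Then $\zeta$ has finite variance, and for each $\varepsilon>0$ the density of $\sigma\zeta$ is in $\mathcal F_\varepsilon$ for all large $\sigma$.*

Call $(\kappa,\mu_1,\dots,\mu_N)\in\mathcal M^{N+1}$ *admissible* if $\kappa$ is a probability measure and the numbers $\pi_i:=\mu_i(\mathbb R^d)$ are positive with sum less than 1. The $\mu_i$ may be signed. Flatness serves to turn them into probabilities.

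**Lemma 2.3** *Let $(\kappa,\mu_1,\dots,\mu_N)$ be admissible, with supports in $B_\rho$, $\rho>0$. For a density $f$ put $A:=\delta_0-\kappa$ and $f_K:=\sum_{j=0}^{K-1}f*A^{*j}$, so that*

$$f_K*\kappa=f-f*A^{*K}. \tag{5}$$

*There is an $\varepsilon>0$, depending only on the measures, with the following properties.*

*(i) Let $f$ be $\varepsilon$-flat of order $K\ge1$ on an open set containing $z+B_{K\rho}$. Then $|f*A^{*K}(z)|\le2^{-K}f(z)$, and the numbers $f_K*\mu_i(z)/f(z)$ are positive with sum less than 1.*

*(ii) Let $f\in\mathcal F_\varepsilon$, or let $f$ be the convolution of $\kappa$ with a density whose logarithm is $\varepsilon$-Lipschitz. Then $f=\tilde f*\kappa$ for an integrable $\tilde f$ such that the functions $p_i:=\tilde f*\mu_i/f$ are positive with sum less than 1.*

PROOF. Fix a closed cube $\Pi$ with center $(\pi_1,\dots,\pi_N)$ that consists of positive vectors with sum less than 1. Put $\theta:=\rho\varepsilon e^{\rho\varepsilon}$ and $A_i:=\mu_i-\pi_i\delta_0$.

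(i) For $j\le K$ we have $f\le e^{j\rho\varepsilon}f(z)$ on $z+B_{j\rho}$. A $j$-fold difference of $f$ at $z$ with increments in $B_\rho$ is an integral of a $j$th derivative, so its absolute value is at most $\theta^jf(z)$. Convolution with $-A$ or $A_i$ is an integral of first differences with respect to $\kappa$ or $\mu_i$. Therefore

$$|f*A^{*j}(z)|\le\theta^jf(z),\qquad |f*A^{*(j-1)}*A_i(z)|\le\|\mu_i\|\theta^jf(z),\qquad1\le j\le K.$$

If $\theta\le1/2$, summation gives $|f_K*\mu_i(z)-\pi_if(z)|\le2\theta(1+\|\mu_i\|)f(z)$. So the vector of ratios lies in $\Pi$ once $\varepsilon$ is small, uniformly in $K$.

(ii) If $f\in\mathcal F_\varepsilon$, these estimates show that $|f_K|\le2f$ and that $f_K$ converges pointwise to some $\tilde f$. Let $K\to\infty$ in (5) and in the ratios, which remain in $\Pi$.

If $f=\tilde f*\kappa$ with $\log\tilde f$ $\varepsilon$-Lipschitz, then $|\tilde f*\mu/\tilde f-\mu(\mathbb R^d)|\le\|\mu\|(e^{\rho\varepsilon}-1)$ for $\mu=\kappa,\mu_1,\dots,\mu_N$. Again $(p_1,\dots,p_N)\in\Pi$ for small $\varepsilon$. □

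## 3 Decomposition of the integrality gap

In this section $M$ and $C$ are generated by arbitrary vectors $r_1,\dots,r_n\in\mathbb Z^d$. Our aim is to express a local average of the gap $P\setminus S$ in terms of the regions that single cuts remove from $P$. We start with the one-dimensional case.

**Example 3.1** Let $v(s)=\lceil s\rceil^+$ and $\bar v(s)=s^+$, and put $\varphi:=v-\bar v$. The cuts $\ell_1(s)=s+1$ and $\ell_2(s)=(s+1)/2$ raise $\bar v$ by $\varphi_i:=(\ell_i-\bar v)^+$. The function $\varphi_1$ is a ramp, and $\varphi_2$ is a tent with integral $1/2$. If $\beta$ is the uniform distribution on $[-1,0]$, then

$$\varphi*\beta=\tfrac12\varphi_1+\chi,\qquad\chi(s):=\tfrac12(-s-s^2)^+.$$

The remainder $\chi$ does not have the shape of $\varphi_2$. However, convolution with the density $2\varphi_2$ gives

$$\varphi*(\beta*2\varphi_2)=\varphi_1*\varphi_2+\varphi_2*2\chi .$$

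Thus the two cuts reproduce an average of the gap, with total weights $\int\varphi_2=1/2$ and $\int2\chi=1/6$. ◁

In general this exchange of convolution factors is carried out along each face of $C$. An additional argument is needed to keep the weights positive.

### 3.1 Limits along faces

Let $F$ be a face of $C$; faces are nonempty and include $C$ itself. The vectors $r_j\in F$ generate the cone $F$, a monoid $M_F$, a group $\Lambda_F\subset\mathbb Z^d$ and a linear space $L_F$. Their sum $e_F$ lies in the relative interior of $F$. In particular:

- for each $h\in L_F$ we have $h+le_F\in F$ for all large $l$;
- a face $G$ contains $e_F$ only if $F\subset G$.

Choose a row vector $a_F$ that is nonnegative on $C$ and satisfies $F=\{z\in C:a_Fz=0\}$, with $a_C=0$. Let $\Sigma_k$ be the union of the faces of dimension at most $k$, so that $\Sigma_{-1}=\emptyset$. A function *lives near* a set $U$ if it vanishes outside $U+B_R$ for some $R$.

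**Definition 3.1** Let $\mathcal T$ be the class of bounded continuous functions $g$ on $\mathbb R^d$ with the following property. For every face $F$ and every $R>0$ there is a $u_0\in F$ such that, for each $z\in B_R$, the value $g(z+u)$ is the same for all $u\in u_0+F$.

For $g\in\mathcal T$ the limit $g_F(z):=\lim_{l\to\infty}g(z+le_F)$ exists, and

$$g(z+u)=g_F(z),\qquad z\in B_R,\ u\in u_0+F. \tag{6}$$

Hence $g_F$ is continuous and invariant under translations by $L_F$. Since $u_0$ can be replaced by any point of $u_0+F$, the class $\mathcal T$ is a linear space. It is closed under convolution with $\mu\in\mathcal M$, and $(g*\mu)_F=g_F*\mu$.

From now on $\beta$ is the distribution of $U+\sum_jU_jr_j$, where $U$ is uniform on $[0,1]^d$, the $U_j$ are uniform on $[0,1]$, and all are independent.

**Lemma 3.1** *If $S$ is an $M$-set, then $1_S*\beta\in\mathcal T$ and $(1_S*\beta)_F=1_{S+\Lambda_F}*\beta$.*

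PROOF. Fix $F$ and $R'>0$. We first show that there is a $u_0\in M_F$ with

$$1_S(z+u_0+u)=1_{S+\Lambda_F}(z),\qquad z\in B_{R'},\ u\in M_F. \tag{7}$$

The inequality $\le$ is clear. Let $z\in B_{R'}\cap(S+\Lambda_F)$. Then $z=s_0+u'+u''$, where $s_0\in S_0$, $u''\in\Lambda_F$, and $u'$ is a nonnegative integer combination of the $r_j\notin F$. For these generators $a_Fr_j>0$, whereas $a_Fu'=a_F(z-s_0)$ is bounded. So $u'$ is bounded independently of $z$, and hence so is the integer vector $u''$. Thus $u''$ ranges over a finite set. For $u_0=le_F$ with $l$ a large integer we have $u_0+u''\in M_F$ for all these $u''$. This gives (7).

Put $g:=1_S*\beta$ and $\hat g:=1_{S+\Lambda_F}*\beta$. Both are continuous, because $\beta$ has a density. For $r_j\in F$ the function $1_{S+\Lambda_F}$ has period $r_j$, and $\beta$ averages it over a full period. Hence $\hat g$ is $L_F$-invariant.

Let $R_0:=\sqrt d+\sum_j|r_j|$, and take $R'=R+2R_0$ in (7). Each $h\in F$ can be written as $u+h'$ with $u\in M_F$ and $h'\in F\cap B_{R_0}$. For $z\in B_R$ we obtain $g(z+u_0+h)=\hat g(z+h')=\hat g(z)$. □

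**Lemma 3.2** *Let $g\in\mathcal T$.*

*(i) If $g$ lives near a face $G$ and $F\not\subset G$, then $g_F=0$.*

*(ii) If $g$ lives near $\Sigma_k$ and $\dim F=k$, then $g_F$ lives near $L_F$.*

*(iii) If $g$ lives near $\Sigma_k$ and $g_F=0$ for all $k$-dimensional faces $F$, then $g$ lives near $\Sigma_{k-1}$.*

PROOF. If $F\not\subset G$, then the distance from $z+le_F$ to $G$ tends to infinity with $l$. This proves (i). It also proves (ii), since $F$ is the only face of dimension at most $k$ that contains $F$.

For (iii), let $g$ vanish outside $\Sigma_k+B_R$, and suppose $g(z+u)\ne0$ with $z\in B_R$ and $u\in\Sigma_k\setminus\Sigma_{k-1}$. Then $u$ lies in a $k$-dimensional face $F$, and $u-u_0\notin F$ by (6). The segment from $u$ to $u-u_0$ lies in $L_F$, so it meets the relative boundary of $F$. Hence $u$ is within distance $|u_0|$ of $\Sigma_{k-1}$. □

In the situation of (ii), the restriction of $g_F$ to $L_F^\perp$ has compact support. Let $[g]_F\in\mathcal M$ be the measure on $L_F^\perp$ with this density, and let $I_F(g)$ be its total mass. If $L_F^\perp=\{0\}$, Lebesgue measure on it means $\delta_0$. For $g,g'\in\mathcal T$ living near $\Sigma_k$ and $\mu\in\mathcal M$,

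$$I_F(g*\mu)=I_F(g)\,\mu(\mathbb R^d),\qquad g_F*[g']_F=g'_F*[g]_F. \tag{8}$$

The first identity is Fubini's theorem. The second is commutativity of convolution on $L_F^\perp$, both sides being $L_F$-invariant.

The next lemma is the source of positivity. Shifting a function into the interior of a face changes the mass along *all* facets of that face in the same direction.

**Lemma 3.3** *Let $g\in\mathcal T$ live near a face $G$ of dimension $k+1\ge1$, and assume $I_G(g)>0$. Then $g':=g*(\delta_0-\delta_{e_G})$ lives near $\Sigma_k$. For a $k$-dimensional face $F$ we have $I_F(g')>0$ if $F\subset G$, and $g'_F=0$ otherwise.*

PROOF. The function $g'$ lives near $G$, and $g'_G=0$ because $g_G$ is $L_G$-invariant. In view of Lemma 3.2, it remains to compute $I_F(g')$ for a facet $F$ of $G$.

Let $n_F\in L_G$ be the unit vector with $G+L_F=\{z\in L_G:n_F\cdot z\ge0\}$. Then $L_F^\perp=\mathbb Rn_F\oplus L_G^\perp$ and $\gamma:=n_F\cdot e_G>0$. Let $g$ vanish outside $G+B_R$, and let $u_0$ be as in (6) for $G$ and $R$.

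For $x\in L_G^\perp$ we have $g_F(tn_F+x)=0$ if $|x|>R$ or $t<-R$. If $t\ge n_F\cdot u_0$, then $tn_F-u_0\in G+L_F$, so that $tn_F+le_F\in u_0+G$ for large $l$. In that case (6) gives $g_F(tn_F+x)=g_G(x)$ for $|x|\le R$. The bounded function

$$\Theta(t):=\int_{L_G^\perp}g_F(tn_F+x)\,dx$$

therefore equals $0$ for $t<-R$ and $I_G(g)$ for large $t$. Consequently,

$$I_F(g')=\int_{-\infty}^\infty\big(\Theta(t)-\Theta(t-\gamma)\big)\,dt=\gamma I_G(g)>0.\qquad\square$$

### 3.2 One cut for each face

**Theorem 3.1** *Let $S$ be an $M$-set of positive Lebesgue measure, and let $P\supset S$ be a polyhedron with recession cone $C$. Then there exist row vectors $a_1,\dots,a_N$ that are nonnegative on $C$, numbers $t_1,\dots,t_N$, and an admissible $(\kappa,\mu_1,\dots,\mu_N)$ such that, with $D_i:=\{u\in P:a_iu<t_i\}$,*

$$\int1_{P\setminus S}(u-z)\,\kappa(du)=\sum_{i=1}^N\int1_{D_i}(u-z)\,\mu_i(du),\qquad z\in\mathbb R^d. \tag{9}$$

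*Moreover, $N$ is at most the number of faces of $C$. If $S+\Lambda_C=\mathbb R^d$, then all $a_i$ are nonzero.*

PROOF. Put $h:=1_{P\setminus S}*\beta$. For a face $F$ and a number $t_F$, to be chosen below, put

$$b^F:=1_{\{u\in P:\ a_Fu<t_F\}}*\beta .$$

The set $\{u\in P:a_Fu\ge t_F\}$ is empty or has recession cone $C$. So $h$ and $b^F$ belong to $\mathcal T$ by Lemma 3.1. Both are nonnegative, and $h$ lives near $C$. Since $P$ is the sum of a polytope and $C$, and $a_Fr_j>0$ for $r_j\notin F$, the function $b^F$ lives near $F$.

Because $P+\Lambda_F=P+L_F$, Lemma 3.1 shows that $I_F(b^F)$ is the volume of the part of the projection of $P$ onto $L_F^\perp$ on which $a_Fu<t_F$. This projection is convex and has interior points. For $F\ne C$ it is unbounded, so that

$$I_F(b^F)\to\infty\quad\text{as }t_F\to\infty,\qquad F\ne C. \tag{10}$$

For $F=C$ we take $t_C=1$. Then $b^C=1_P*\beta$, and

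$$I_C(b^C)-I_C(h)=I_C(1_S*\beta)>0, \tag{11}$$

since $(1_S*\beta)_C\ge1_S*\beta$ is not identically zero.

Let $\mathcal A$ be the family of faces that are contained in some face $G$ with $h_G\ne0$. We prove the following statement for $k=\dim C,\dots,0,-1$.

$(\mathrm H_k)$ *There are a probability measure $\kappa'\in\mathcal M$ and, for each $G\in\mathcal A$ with $\dim G>k$, a number $t_G$ with $I_G(b^G)>0$ and a measure $\nu_G\in\mathcal M$, such that the total masses of the $\nu_G$ are positive with sum less than 1, and*

$$g:=h*\kappa'-\sum_Gb^G*\nu_G\quad\text{lives near }\Sigma_k. \tag{12}$$

For $k=\dim C$ take $\kappa'=\delta_0$. Now assume $(\mathrm H_k)$ with $k\ge0$.

*Step 1: making the masses positive.* Let $F$ have dimension $k$. If $F$ is not properly contained in a member of $\mathcal A$, then $g_F=h_F*\kappa'$ by Lemma 3.2(i), whatever the measures $\nu_G$ are. Hence $g_F=0$ if $F\notin\mathcal A$. If $F$ is a maximal member of $\mathcal A$, then $h_F$ is continuous, nonnegative and not identically zero, so that $I_F(g)>0$.

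Every other $k$-dimensional face is a facet of some $(k+1)$-dimensional $G\in\mathcal A$. For all $G\in\mathcal A$ of dimension $k+1$, replace $\nu_G$ by

$$\nu_G-\alpha(\delta_0-\delta_{e_G}).$$

This leaves its total mass unchanged and adds $\alpha\,b^G*(\delta_0-\delta_{e_G})$ to $g$. By Lemma 3.3, (12) remains true, and for large $\alpha$ we get $I_F(g)>0$ for all $k$-dimensional $F\in\mathcal A$.

*Step 2: removing the $k$-dimensional faces.* We treat these faces $F\in\mathcal A$ one after another. Choose $t_F$ such that $I_F(b^F)>0$ and such that $I_F(g)/I_F(b^F)$, added to the masses assigned so far, gives a sum less than 1. For $F\ne C$ this is possible by (10). For $F=C$ it follows from (11), since then $g=h$ and no mass has been assigned yet. Define

$$\kappa_F:=\frac{[b^F]_F}{I_F(b^F)},\qquad\nu_F:=\frac{[g]_F}{I_F(b^F)}.$$

Then $\kappa_F$ is a probability measure and $\nu_F$ has positive total mass. Convolve $\kappa'$ and all earlier $\nu_G$ with $\kappa_F$, which preserves their total masses, and include the term $b^F*\nu_F$ in (12). The effect is that $g$ is replaced by

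$$g*\kappa_F-b^F*\nu_F .$$

This function lives near $\Sigma_k$, and its limit along $F$ is zero by (8). Along any other $k$-dimensional face $F'$ its limit is $g_{F'}*\kappa_F$. So limits that were zero remain zero, and the numbers $I_{F'}(g)$ do not change.

When all these faces have been treated, Lemma 3.2(iii) gives $(\mathrm H_{k-1})$.

Finally, $(\mathrm H_{-1})$ says that $g=0$. Number the faces in $\mathcal A$ by $1,\dots,N$, and let $\kappa$ and the $\mu_i$ be the images of $\beta*\kappa'$ and the $\beta*\nu_F$ under $u\mapsto-u$. Then $g(-z)=0$ is (9). If $S+\Lambda_C=\mathbb R^d$, then $h_C=0$ by Lemma 3.1. In that case $C\notin\mathcal A$, and all $a_i$ are nonzero. □

## 4 Continuous recourse representation of $Q$

We return to the model (1). Given affine functions $\ell_0,\dots,\ell_N$, a *cut rule* is a vector $p=(p_0,\dots,p_N)$ of nonnegative Borel functions on $\mathbb R^m$ with sum 1. It defines

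$$Q_p(z):=\mathbb E\Big[\sum_{i=0}^Np_i(\xi)\max\{\bar v(\xi-z),\ell_i(\xi-z)\}\Big].$$

This is the expected value function of the linear recourse problem (3) when $\Pr\{J=i\mid\xi\}=p_i(\xi)$.

**Theorem 4.1** *Let the second-stage data be rational and let $v$ be finite. Then there exist affine functions $\ell_0,\dots,\ell_N$, a number $\varepsilon>0$ and a bounded random vector $\zeta$, all depending only on $(W,q,Y)$, with the following property. Assume that $\xi$ has finite mean and satisfies one of the conditions*

*(a) $\xi$ has a density in $\mathcal F_\varepsilon$;*

*(b) $\xi$ is distributed as $\eta+\zeta$, where $\eta$ is independent of $\zeta$ and has a density with $\varepsilon$-Lipschitz logarithm.*

*Then there is a cut rule $p$ such that $Q(z)=Q_p(z)$ for all $z\in\mathbb R^m$.*

PROOF. Apply Theorem 3.1 to the epigraphs (4). A positive multiple of $(0,1)$ lies in $M$ and $v$ is finite, so $S+\Lambda_C=\mathbb R^{m+1}$. Hence the $a_i$ are nonzero. As they are nonnegative on $C$, they are positive at its interior point $(0,1)$. After scaling, $a_i=(-\lambda_i,1)$, and

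$$D_i=\{(s,\tau):\bar v(s)\le\tau<\ell_i(s)\},\qquad\ell_i(s):=\lambda_is+t_i.$$

The vertical sections of $P\setminus S$ and $D_i$ have lengths

$$\varphi:=v-\bar v,\qquad\varphi_i:=(\ell_i-\bar v)^+.$$

We know that $\varphi$ is bounded. So is $\varphi_i$, since $a_i$ is bounded below on $P$.

Integrate (9) over the last coordinate of $z$. From here on $\kappa$ and $\mu_i$ denote the marginals on $\mathbb R^m$, which are again admissible. By Fubini's theorem,

$$\int\varphi(u-z)\,\kappa(du)=\sum_{i=1}^N\int\varphi_i(u-z)\,\mu_i(du),\qquad z\in\mathbb R^m.$$

Averaging over translations, we find that for every integrable $\tilde f$ and every $z$,

$$\int\varphi(u-z)\,(\tilde f*\kappa)(u)\,du=\sum_{i=1}^N\int\varphi_i(u-z)\,(\tilde f*\mu_i)(u)\,du. \tag{13}$$

Let $\ell_0$ be any affine minorant of $\bar v$, so that $J=0$ means that no cut is made. If $\xi$ has density $f$, then for every cut rule

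$$Q(z)-Q_p(z)=\int\varphi(u-z)f(u)\,du-\sum_{i=1}^N\int\varphi_i(u-z)p_i(u)f(u)\,du. \tag{14}$$

Take $\varepsilon$ from Lemma 2.3, and let $\zeta$ have distribution $\kappa$. Under (a) or (b), Lemma 2.3(ii) provides $\tilde f$ and $p_1,\dots,p_N$ with $f=\tilde f*\kappa$ and $p_if=\tilde f*\mu_i$. Together with $p_0:=1-\sum_{i\ge1}p_i$ these form a cut rule, and (14) vanishes by (13). □

In particular, under (a) or (b) the function $Q$ is convex. For all $c$, $T$ and $X$, the mixed-integer model and the linear recourse model have the same optimal value and the same optimal first-stage decisions. Once $J$ has been drawn, the value of (3) is obtained by solving the ordinary LP relaxation and comparing two numbers. Any special structure of that relaxation is therefore retained.

### 4.1 Reformulation in terms of probabilities

Theorem 3.1 concerns sets, so it also gives identities for probabilities. These do not require complete recourse or finite means.

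**Theorem 4.2** *Let $S$ and $P$ be as in Lemma 2.1, with $S$ of positive Lebesgue measure. Then there exist $\varepsilon>0$ and linear inequalities $a_iu\ge t_i$, $i=0,\dots,N$, with the following property. If $\xi$ has a density in $\mathcal F_\varepsilon$, then there is a random index $J$ such that*

$$\Pr\{\xi-z\in S\}=\Pr\{\xi-z\in P,\ a_J(\xi-z)\ge t_J\}\qquad\text{for all }z\in\mathbb R^d.$$

PROOF. By (9), equation (13) holds with $1_{P\setminus S}$ and $1_{D_i}$ in place of $\varphi$ and $\varphi_i$. Take the $p_i$ from Lemma 2.3(ii), and let $\Pr\{J=i\mid\xi\}=p_i(\xi)$ for $i\ge1$. Let $J=0$ otherwise, with $a_0=0$ and $t_0=0$. Then

$$\Pr\{\xi-z\in P\setminus S\}=\Pr\{\xi-z\in P,\ a_J(\xi-z)<t_J\}.$$

Subtract both sides from $\Pr\{\xi-z\in P\}$. □

With $S=WY$, this turns a chance constraint with mixed-integer recourse into one with linear recourse. With the sets (4), it gives the whole distribution of the costs, provided that these are perturbed as well.

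**Corollary 4.1** *Let the second-stage data be rational and let $v$ be finite. There is an $\varepsilon>0$ such that, if $(\xi,\eta)\in\mathbb R^m\times\mathbb R$ has a density in $\mathcal F_\varepsilon$, then for a suitable random index $J$ and all $z$ the random variables*

$$v(\xi-z)+\eta\qquad\text{and}\qquad\max\{\bar v(\xi-z),\ell_J(\xi-z)\}+\eta$$

*have the same distribution.*

PROOF. Apply Theorem 4.2 to the sets (4), the random vector $(\xi,-\eta)$ and the points $(z,-\tau)$, $\tau\in\mathbb R$. The two probabilities are the two distribution functions at $\tau$. □

## 5 Approximations for other distributions

Some condition on the distribution is necessary in Theorem 4.1. Even for simple integer recourse, convexity of $Q$ requires $\sum_{k\in\mathbb Z}f(z+k)=1$ [8, Lemma 3.2], which no normal density satisfies. Nevertheless, the same list of cuts gives accurate approximations.

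For a density $f$ on $\mathbb R^m$, let $|\Delta|f$ denote the total variation of its distributional gradient. Then $\|f(\cdot-u)-f\|_1\le|u|\,|\Delta|f$.

**Theorem 5.1** *Let $(W,q,Y)$, $\ell_0,\dots,\ell_N$ and $\varepsilon$ be as in Theorem 4.1. There are constants $c_0,\rho>0$, depending only on $(W,q,Y)$, such that the following holds for every $\xi$ with finite mean and density $f$.*

*(a) There is a constant cut rule $p$, the same for all $f$, with $\|Q-Q_p\|_\infty\le c_0|\Delta|f$.*

*(b) Let $f$ be $\varepsilon$-flat of order $K\ge1$ on an open set $E$, and put $\gamma_K:=\Pr\{\operatorname{dist}(\xi,\mathbb R^m\setminus E)\le2K\rho\}$. Then there is a cut rule $p$ with*

$$\|Q-Q_p\|_\infty\le c_0\,(2^{-K}+2^K\gamma_K).$$

PROOF. We use the notation of Lemma 2.3 for the measures in (13).

(a) Take $p_i=\pi_i$ for $i\ge1$. Subtracting (13) with $\tilde f=f$ from (14) gives

$$\|Q-Q_p\|_\infty\le\|\varphi\|_\infty\|f*A\|_1+\sum_i\|\varphi_i\|_\infty\|f*A_i\|_1.$$

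Here $\|f*A\|_1\le\rho|\Delta|f$ and $\|f*A_i\|_1\le\|\mu_i\|\rho|\Delta|f$.

(b) Let $U:=\{u:\operatorname{dist}(u,\mathbb R^m\setminus E)\le K\rho\}$. For $i\ge1$ put $p_i=0$ on $U$ and $p_i=f_K*\mu_i/f$ outside $U$. By Lemma 2.3(i) this defines a cut rule. From (5), (14), and (13) with $\tilde f=f_K$,

$$\|Q-Q_p\|_\infty\le\|\varphi\|_\infty\|f*A^{*K}\|_1+\sum_i\|\varphi_i\|_\infty\int_U|f_K*\mu_i| .$$

If $\nu$ is supported in $B_{K\rho}$, then $\int_U|f*\nu|\le\|\nu\|\gamma_K$. Since $\|A^{*j}\|\le2^j$, the integrals in the sum are at most $\|\mu_i\|2^K\gamma_K$. In the same way, using Lemma 2.3(i) outside $U$, we get $\|f*A^{*K}\|_1\le2^{-K}+2^K\gamma_K$. □

Part (a) is a first-order bound of the type known from [10, 15], now attained by one cut that is drawn independently of the scenario. For normal distributions such bounds are of order $1/\sigma$. Part (b) gives exponential decay.

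**Corollary 5.1** *In the setting of Theorem 5.1, let $\xi$ be normally distributed with covariance matrix $V\succeq\sigma^2I$, $\sigma>0$. Then there is a cut rule $p$ with*

$$\|Q-Q_p\|_\infty\le c_1e^{-c_2\sigma^2},$$

*where $c_1,c_2>0$ depend only on $(W,q,Y)$.*

PROOF. By translation we may assume that the mean is zero. Put

$$\varepsilon':=\varepsilon/e,\qquad E:=\{z:|V^{-1/2}z|<\varepsilon'\sigma/2\},\qquad K:=\Big\lfloor\sigma^2\min\Big\{\frac{\varepsilon'^2}{128},\frac{\varepsilon'}{8\rho}\Big\}\Big\rfloor.$$

If $K=0$, then $\sigma$ is bounded and the rule $p_0=1$ suffices. So let $K\ge1$.

The density $f$ extends to an entire function. For $z\in E$, $j\le K$ and $w\in\mathbb C^m$ with $|w|\le j/\varepsilon'$,

$$|f(z+w)|\le f(z)\exp\Big(\frac{|V^{-1/2}z|\,|w|}{\sigma}+\frac{|w|^2}{2\sigma^2}\Big)\le e^jf(z).$$

Apply Cauchy's estimate to $f(z+w_1h_1+\dots+w_jh_j)$ on the polydisc $|w_l|\le1/\varepsilon'$. It shows that $f$ is $\varepsilon$-flat of order $K$ on $E$.

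Since $2K\rho/\sigma\le\varepsilon'\sigma/4$, Markov's inequality for $\exp(|V^{-1/2}\xi|^2/4)$ gives

$$\gamma_K\le\Pr\{|V^{-1/2}\xi|\ge\varepsilon'\sigma/4\}\le2^{m/2}e^{-\varepsilon'^2\sigma^2/64}.$$

As $2^K\le e^{\varepsilon'^2\sigma^2/128}$, the result follows from Theorem 5.1(b). □

## 6 Limits to the modification of recourse data

The representation in [8] has the form $Q(z)=\mathbb E[w(\psi-z)]$, where $w$ is the value function of one deterministic linear program plus a constant, and $\psi$ is a modified right-hand side. One might hope to achieve this in general, by a good choice of the distributions and of the linear program. This is impossible already for two constraints.

**Theorem 6.1** *Let*

$$v(s)=\min\{3y_1+4y_2+3y_3+2y_4:\ y_1+y_2-y_4\ge s_1,\ \ y_2+y_3+y_4\ge s_2,\ \ y\in\mathbb Z^4_+\}.$$

*There do not exist a polyhedral convex function $w:\mathbb R^2\to\mathbb R$ and random vectors $\xi,\psi$ with finite means such that*

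$$\mathbb E[v(\xi-z)]=\mathbb E[w(\psi-z)]\qquad\text{for all }z\in\mathbb R^2.$$

The proof is given in Appendix A.2. The theorem covers every choice of deterministic recourse matrix and costs with a finite value function. It also covers the LP relaxation with any fixed finite family of cuts that are affine in $s$, as long as its value remains finite. By contrast, one random cut suffices for this model whenever the density is sufficiently flat.

## 7 Concluding remarks

The equivalence of integer and continuous recourse found in [8] does not depend on separability. For rational data and sufficiently flat densities it holds for all complete mixed-integer recourse models. In general, however, a change of the right-hand side distribution cannot provide it, and a random cut takes its place.

Our conditions on the density are sufficient only, and they imply unbounded support. We do not know whether bounded perturbations always suffice for a representation by one cut. We have not estimated $\varepsilon$, and the list of cuts may be exponentially long, although each scenario uses only one of them. The list is determined by $(W,q,Y)$ and serves for all first-stage data, but we make no claim that it can be computed efficiently. Finally, the equivalence concerns expected costs and first-stage decisions. After $\xi$ is observed, the recourse action itself still has to be found from the mixed-integer program.

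## A Appendix

### A.1 Proof of Lemma 2.2

(i) A density $f\in\mathcal F_\varepsilon$ has a Lipschitz logarithm and is integrable, so it is bounded. Hence each of its derivatives is bounded. The density $\mathbb E[f(z-\eta)]$ may therefore be differentiated under the expectation, and it inherits the inequalities of Definition 2.1.

(ii) Put

$$u(t):=\frac{t-\sin t}{t^3}=\frac12\int_0^1(1-w)^2\cos(wt)\,dw.$$

This function lies between two positive multiples of $(1+t^2)^{-1}$, which gives the finite variance. For $j\ge1$,

$$u^{(j)}(t)=\frac12\int_0^1(1-w)^2w^j\cos(wt+j\pi/2)\,dw.$$

The polynomial $(1-w)^2w^j$ vanishes at $0$ and $1$, and its first two derivatives are $O(j^2)$ on $[0,1]$. Two integrations by parts give $|u^{(j)}(t)|=O(j^2/(1+t^2))$, uniformly in $j$ and $t$. Thus $u$ is $\varepsilon_0$-flat of every order, for some $\varepsilon_0$.

By Leibniz' rule, flatness constants add under multiplication. So the density of $\zeta$ is $2d\varepsilon_0$-flat, and that of $\sigma\zeta$ is $(2d\varepsilon_0/\sigma)$-flat. □

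### A.2 Proof of Theorem 6.1

We show that the Fourier transform of a finite difference of $v$ vanishes on a curve, and that no polyhedral function can reproduce this.

*The function $v$.* Put

$$g_1(s):=\max\{0,s_1,s_2\},\qquad g_2(s):=\max\{0,s_1,s_1+s_2\},\qquad g:=2g_1+g_2.$$

The function $g$ is sublinear and nondecreasing. At the vectors

$$(1,0),\ (1,1),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),$$

which are the four columns followed by the two slack columns, it takes the values $3,4,3,2,0,0$. These are the corresponding costs, so $v(s)\ge g(\lceil s\rceil)$. Cyclically consecutive vectors in this list form a basis of $\mathbb Z^2$, and $g$ is linear on the cone that they span. Hence $v(s)=g(\lceil s\rceil)$.

Let $\nabla_hf:=f(\cdot+h)-f$, and let $L$ be the product of the operators $\nabla_h$ over $h\in H:=\{(1,0),(0,1),(1,1),(-1,1)\}$. On $\mathbb Z^2$,

$$\nabla_{(1,0)}\nabla_{(0,1)}g_1=-1_{\{z_1=z_2\ge0\}},\qquad\nabla_{(1,0)}\nabla_{(0,1)}g_2=1_{\{z_1+z_2=-1,\ z_2\ge0\}}.$$

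It follows that $Lg$ takes the values $2,-2,1,-1$ at $(-1,-1)$, $(0,-2)$, $(-1,-2)$, $(0,-1)$, respectively, and vanishes elsewhere on $\mathbb Z^2$.

We use the Fourier transform with kernel $e^{-i\omega\cdot s}$, and the coordinates $a=(\omega_1-\omega_2)/2$, $b=(\omega_1+\omega_2)/2$. Since $Lv(s)=Lg(\lceil s\rceil)$,

$$\widehat{Lv}(\omega)=(2\sin a+\sin b)\,\Phi(\omega), \tag{15}$$

where $\Phi$ is continuous and $\Phi(0)=2i$.

*The function $w$.* Suppose that $w$, $\xi$ and $\psi$ exist. The domains of linearity of $w$ form a subdivision of the plane with finitely many edges and vertices. Let $D$ be a product of $n\ge3$ directional derivatives that includes the direction of every edge. Then the distribution $Dw$ vanishes away from the vertices.

Near a vertex $p$, the function $w(p+\cdot)-w(p)$ is positively homogeneous of degree 1. So there $Dw$ is supported at $p$ and homogeneous of degree $1-n$ about $p$. That is, it is a combination of derivatives of $\delta_p$ of order exactly $n-3$. Therefore

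$$\widehat{Dw}(\omega)=\sum_pe^{-i(p'a+p''b)}R_p(a,b),$$

with real numbers $p',p''$ and homogeneous polynomials $R_p$ of degree $n-3$.

*Comparison.* Let $\kappa$ and $\nu$ be the distributions of $-\xi$ and $-\psi$. By assumption $v*\kappa=w*\nu$. Apply $DL$ to both sides. Since $DLv$ and $LDw$ have compact support,

$$\hat D(\omega)\,\widehat{Lv}(\omega)\,\hat\kappa(\omega)=\prod_{h\in H}(e^{i\omega\cdot h}-1)\ \widehat{Dw}(\omega)\,\hat\nu(\omega). \tag{16}$$

Here $\hat D$ is a nonzero homogeneous polynomial of degree $n$, and $\hat\kappa,\hat\nu$ are continuous with value 1 at the origin. Replace $\omega$ by $t\omega$, divide by $t^{n+1}$ and let $t\to0$. By (15) the left-hand side tends to $2i\hat D(\omega)(2a+b)$. The right-hand side tends to $\prod_{h\in H}(i\omega\cdot h)\sum_pR_p(a,b)$. Hence

$$\sum_pR_p\not\equiv0. \tag{17}$$

Now consider the curve $a=a(b):=-\arcsin(\frac12\sin b)$, on which (15) vanishes. For small $b\ne0$ we have $0<|a|<|b|$. So the numbers $\omega\cdot h$, which are $a+b$, $b-a$, $2b$ and $-2a$, are small and nonzero. Moreover, $\hat\nu(\omega)\ne0$. By (16), $\widehat{Dw}$ vanishes on this part of the curve. Since $a(b)$ is real analytic, $\widehat{Dw}$ vanishes on the whole curve.

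Fix $b$ with $a=a(b)\ne0$. As $a(\cdot)$ has period $2\pi$,

$$\sum_pe^{-2\pi ijp''}\,e^{-i(p'a+p''b)}R_p(a,b+2\pi j)=0,\qquad j\in\mathbb Z.$$

Group the terms according to the value of $e^{-2\pi ip''}$. The sequences $j\mapsto j^l\vartheta^j$, for distinct pairs $(l,\vartheta)$ with $\vartheta\ne0$, are linearly independent. Thus in each group the polynomial in $j$ vanishes identically. Adding the groups, we see that the homogeneous polynomial

$$\sum_pe^{-i(p'a+p''b)}R_p$$

vanishes on the line $\{a\}\times\mathbb R$. This line does not pass through the origin, so the polynomial is zero. Letting $b\to0$ gives $\sum_pR_p\equiv0$, which contradicts (17). □

## References

[1] E.R. van Beesten and W. Romeijnders. Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector. *Oper. Res. Lett.* 50:541–547, 2022.

[2] N. Berline and M. Vergne. Local Euler–Maclaurin formula for polytopes. *Mosc. Math. J.* 7:355–386, 2007.

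[3] C. de Boor, K. Höllig and S. Riemenschneider. *Box Splines*. Springer, 1993.

[4] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34:251–264, 1986.

[5] F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347, 2025.

[6] R.E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra Appl.* 2:451–558, 1969.

[7] S. Hoşten and R.R. Thomas. Standard pairs and group relaxations in integer programming. *J. Pure Appl. Algebra* 139:133–157, 1999.

[8] W.K. Klein Haneveld, L. Stougie and M.H. van der Vlerk. Simple integer recourse models: convexity and convex approximations. *Math. Program.* 108:435–473, 2006.

[9] A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245, 2026.

[10] N. van der Laan and W. Romeijnders. A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models. *Math. Program.* 190:761–794, 2021.

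[11] N. van der Laan, W. Romeijnders and M.H. van der Vlerk. Higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations. *Comput. Manag. Sci.* 15:325–349, 2018.

[12] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

[13] R.R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. *Math. Program.* 7:223–235, 1974.

[14] W. Romeijnders and N. van der Laan. Pseudo-valid cutting planes for two-stage mixed-integer stochastic programs with right-hand-side uncertainty. *Oper. Res.* 68:1199–1217, 2020.

[15] W. Romeijnders, R. Schultz, M.H. van der Vlerk and W.K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM J. Optim.* 26:426–447, 2016.

[16] M.H. van der Vlerk. Convex approximations for complete integer recourse models. *Math. Program.* 99:297–310, 2004.

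[17] M.H. van der Vlerk. Modification of recourse data for mixed-integer recourse models. *Dagstuhl Seminar Proceedings* 05031, 2005.

[18] M.H. van der Vlerk. Convex approximations for a class of mixed-integer recourse models. *Ann. Oper. Res.* 177:139–150, 2010.
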